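# Do the Delays of Different Clients Add Up? The Exact Time Complexity of Asynchronous Bias Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias correction lets an asynchronous method train on arbitrarily heterogeneous data, but it makes the method depend on every client, so every client's delay has a cost. We ask whether these costs have to add up. We work with exact local gradients and the Hessian dissimilarity assumption under which Gao, Takezawa and Stich analyzed AsyncBC. For every list of client speeds, we determine the optimal time to find a stationary point, up to universal constants. For deterministic methods the costs do add up. For randomized methods they need not: the server can request gradient differences along a forecast of its own trajectory, which makes the errors of different speed classes almost orthogonal. The optimal time is then neither the sum nor the maximum of the costs, and we give its formula. For $n$ clients with Zipf-distributed computation times, stragglers slow synchronous gradient descent by a factor $n$, the best deterministic method by $\Theta(\log n)$, and the best randomized method by $\Theta(\sqrt{\log\log n})$.

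## 1 INTRODUCTION

Training a model on data held by many clients means working with machines of very different speeds. Asynchronous methods let the server proceed without the slow ones. When the clients hold different data, however, this biases the model toward the fast clients.

Gao, Takezawa and Stich (2025) remove the bias with AsyncBC, an asynchronous form of SARAH (Nguyen et al., 2017). Clients report differences of gradients at past iterates. Local gradients may be arbitrarily far apart, and only the Hessian dissimilarity $\delta$ is bounded. Their rate depends on the maximum delay, and they ask whether an average delay could replace it.

We ask why the delays should be summed at all. Each of the $n$ clients holds a share $\delta/n$ of the curvature that nobody else can see. If it needs time $t_i$ per gradient, its contribution to the gradient is out of date by about $(\delta/n)t_i$ times the speed of the iterates. Adding these errors gives an average of the $t_i$. The usual lower bound technique, which hides one hard function at one group of slow clients, yields only the largest contribution of a single speed class. We show that the sum is correct for deterministic methods, and that neither quantity is correct for randomized ones.

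### 1.1 Contribution

Section 2 assigns a cost $c_j$ to the clients whose computation time is about $2^j$. It defines the sum $S$ of these costs, their maximum $W$, and an intermediate quantity $\Phi$. Let $F_0$ be the initial gap, $\varepsilon$ the target gradient norm, and $t_n$ the largest computation time.

- We propose ForecastBC, which evaluates its corrections at extrapolated points. It needs time $\mathcal O(t_n+\Phi F_0/\varepsilon^2)$.
- We prove a matching lower bound for all randomized methods and every list of computation times. The ratio $\Phi/W$ can be of order $\sqrt{\log\log n}$, and no larger.
- We show that the optimal deterministic time is $\Theta(t_n+SF_0/\varepsilon^2)$. Randomization therefore gives an unbounded speedup, even though gradients are exact and all clients work in parallel.

### 1.2 Related Work

**Time Complexity with Heterogeneous Data.** We use the fixed computation model (Mishchenko et al., 2022; Tyurin and Richtárik, 2023). When only the global objective is smooth, Tyurin and Richtárik (2023) show that the slowest client must be waited for at every gradient step. Our formulas recover this when $\delta\ge nL$. The noiseless terms in the bounds for Malenia SGD and Ringleader ASGD (Maranjyan and Richtárik, 2025) also scale with $t_n/\varepsilon^2$. Tyurin (2026) shows that similarity assumptions do not improve on Malenia SGD for stochastic gradients and small $\varepsilon$. Our gradients are exact, so there is no conflict. Jiang et al. (2026) analyze delayed recursive estimators in terms of gradient evaluations. We know of no earlier bound under Hessian dissimilarity that is tight up to constants for all client speeds.

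Table 1: Coefficient of $F_0/\varepsilon^2$ in the running time with exact gradients, up to constants. The last column takes $\delta=L$ and $t_i=n/(n-i+1)$. The guarantee for AsyncBC is of order $\varepsilon^{-4}$ and is not listed.

| Method | General times | Zipf times |
|---|---|---|
| Synchronous GD, Malenia SGD | $Lt_n$ | $Ln$ |
| Ringleader ASGD | $(L+\delta)t_n$ | $Ln$ |
| Optimal deterministic (this work) | $S$ | $L\log n$ |
| Optimal randomized (this work) | $\Phi$ | $L\sqrt{\log\log n}$ |

**Bias Correction and Forecasting.** Aggregating stale gradients goes back to Blatt et al. (2007), and using one client as a reference under similarity to Shamir et al. (2014). Evaluating gradients at predicted weights is a known remedy for staleness (Hakimi et al., 2019; Kosson et al., 2021). Evaluation at a random point of a path is used by Shen and Lee (2019) and Cutkosky et al. (2023). Our analysis uses a classical Littlewood–Paley estimate for second differences. What we add is the combination of a forecast with a delayed correction of its error, and a sharp bound on how these errors interact across time scales.

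**Lower Bounds.** We use the chain and random rotation techniques of Carmon et al. (2020); see also Woodworth et al. (2018). Our deterministic lower bound extends the one-dimensional resisting oracle of Chewi et al. (2023) to several clients. The multiscale construction of Section 4.1 appears to be new.

## 2 PROBLEM FORMULATION

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where client $i$ holds $f_i$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Assumption 1.** *The function $f$ is $L$-smooth, and $f(0)-\inf f\le F_0$.*

**Assumption 2.** *Each function $f_i-f$ is $\delta$-smooth.*

These are the assumptions of Gao et al. (2025). They put no bound on $\|\nabla f_i-\nabla f\|$.

**Assumption 3.** *The server may send any point $x$ to an idle client $i$, and receives $\nabla f_i(x)$ after time $t_i$. The times are known, and $1=t_1\le\dots\le t_n$. Server computation is free.*

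Let $T_{\rm rand}$ be the infimum of the deadlines by which some randomized method outputs $x_{\rm out}$ with $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\varepsilon^2$, on every instance in every dimension. Define $T_{\rm det}$ likewise for deterministic methods. We assume $\varepsilon^2\le LF_0/2$ throughout. The letters $C$ and $c$, without subscripts, denote positive universal constants that may change between lines.

We divide the curvature $L$ among the clients, starting from the slowest. Each receives $\delta/n$ until nothing is left, and the fastest receives any remainder.

**Definition 1.** *Let*
$$\ell_i=\min\{L,\tfrac{\delta(n-i+1)}n\}-\min\{L,\tfrac{\delta(n-i)}n\}\quad(i\ge2),\qquad \ell_1=L-\sum_{i\ge2}\ell_i .$$
*For $j\ge0$, speed class $j$ is $\mathcal N_j=\{i:2^j\le t_i<2^{j+1}\}$. Put $n_j=|\mathcal N_j|$, $J=\lfloor\log_2t_n\rfloor$, and*
$$L_j=\sum_{i\in\mathcal N_j}\ell_i,\qquad c_j=2^jL_j,\qquad S=\sum_jc_j,\qquad W=\max_jc_j .$$

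Up to a factor 2, $S$ equals $\sum_i\ell_it_i$. This sum is $L+\delta(t_{\rm avg}-1)$ when $\delta\le L$, where $t_{\rm avg}=\frac1n\sum_it_i$. It is $Lt_n$ when $\delta\ge nL$.

**Definition 2.** *The energy of a set $I$ of classes is $\sum_{j\in I}c_j^2$. For $m\ge1$, cut $\{0,1,2,\dots\}$ into consecutive blocks of length $m$. Let $E_m$ be the $4^{m-1}$-th largest of their energies, counted with multiplicity. Put*
$$\Phi=\max_{m\ge1}\sqrt{E_m}.$$

Thus the costs of $m$ neighboring classes combine in the Euclidean norm, but only if exponentially many such blocks are present.

**Fact 1.** *We have $L/2\le W\le\Phi\le S\le4W(2+\ln n)$ and $\Phi\le W\sqrt{1+\log_4(S/W)}$.*

*Proof.* First, $L=\sum_j2^{-j}c_j\le2W$ and $E_1=W^2$. If $\Phi^2=E_m$, then $4^{m-1}$ disjoint blocks each have $\sum c_j\ge\Phi$. Hence $4^{m-1}\Phi\le S$, while $\Phi^2\le mW^2$. This gives both upper bounds on $\Phi$.

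For $i\in\mathcal N_j$ we have $t_i\sum_{l\ge i}\ell_l\le2^{j+1}\sum_{j'\ge j}2^{-j'}W=4W$. Since $\ell_2\le\dots\le\ell_n$, it follows that $\ell_it_i\le4W/(n-i+1)$ for $i\ge2$. Sum over $i$ and add $\ell_1t_1\le2W$. □

## 3 BIAS CORRECTION ALONG A FORECAST

Let $j_0$ be the least $j$ with $L_j>0$. Call the clients in classes $j\le j_0$ *fast*, and let $\mathcal J$ be the set of nonempty classes above $j_0$. By Definition 1,
$$L_j=\delta n_j/n\quad(j\in\mathcal J),\qquad 2^{j_0}L=\sum_{j\ge j_0}2^{j_0-j}c_j\le2W.\tag{1}$$
With client 1 as a reference, write
$$\phi_i=f_i-f_1,\qquad h_j=\frac1n\sum_{i\in\mathcal N_j}\phi_i\quad(j\in\mathcal J),\qquad h_*=f-\sum_{j\in\mathcal J}h_j .$$
Then $\phi_i$ is $2\delta$-smooth, $h_j$ is $2L_j$-smooth, and $h_*$ is $3L$-smooth. The fast clients can compute $\nabla h_*$ on their own.

For $j\in\mathcal J$, put $D_j=2^{j+1}$ and forecast the iterate $x_k$ by
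$$\tilde x^j_k=2x_{k-D_j}-x_{k-2D_j}.$$
For $i\in\mathcal N_j$, we estimate $\nabla\phi_i(x_k)$ by a stale gradient plus a gradient difference along the forecast:
$$g_i(k)=\nabla\phi_i(x_{k-D_j})+\nabla\phi_i(\tilde x^j_k)-\nabla\phi_i(\tilde x^j_{k-D_j}).\tag{2}$$

All three points are known $D_j$ steps ahead. A slow client still cannot evaluate (2) for every $k$, and this is where we randomize. A *period* of class $j$ consists of $2^j$ consecutive steps starting at a multiple of $2^j$. We split it into $M_j$ equal *cells*. For each period, client $i$ draws $b_i$ independently and uniformly among the first steps of the cells. If $k$ lies in the period starting at $a$ and the cell starting at $b$, set
$$m^j_k=\frac1n\sum_{i\in\mathcal N_j}\Big[g_i(a)+M_j\mathbf 1\{b_i=b\}\big(g_i(b)-g_i(a)\big)\Big].\tag{3}$$
For the fast clients, set $m^*_k=\nabla h_*(x_{a-2^{j_0}})$, where $a$ starts the period of class $j_0$ that contains $k$.

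---
**Algorithm 1** ForecastBC

**Input:** $\eta$, $K$, and powers of two $1\le M_j\le2^{j/2}$. Set $x_k=0$ for $k\le0$.

**For** $k=-2^J,\dots,K-1$, with each step lasting 12 time units:

1. If $2^{j_0}$ divides $k$, request the fast clients' gradients at $x_k$.
2. For each $j\in\mathcal J$ such that $2^j$ divides $k$, draw the $b_i$ for the period starting at $k+2^j$. Request the gradients that (3) needs in that period.
3. If $k\ge0$, set $m_k=m_k^*+\sum_{j\in\mathcal J}m_k^j$ and $x_{k+1}=x_k-\eta m_k$.

**Output:** a uniformly random one of $x_0,\dots,x_{K-1}$.

---

**Remark 1** (All answers arrive in time). Per period, a client $i\ne1$ computes at most six gradients, and the period lasts more than $6t_i$. Client 1 has 12 unit slots per step. It needs one slot per period of class $j_0$, and $3M_j$ slots per period of class $j\in\mathcal J$. The periods are nested and $1+3\sum_{j\ge1}2^{-j/2}<12$, so its slots can be assigned greedily from short periods to long ones.

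### 3.1 Convergence Analysis of ForecastBC

The triangle inequality would bound the total error of the estimates (2) in terms of $S$. The main lemma replaces $S$ by $\Phi$, along any path.

**Lemma 1.** *Let $(x_k)_{k\in\mathbb Z}$ be constant for $k\le0$ and for $k\ge K$. Put $G_j(k)=\frac1n\sum_{i\in\mathcal N_j}g_i(k)$. Then*
$$\sum_k\Big\|\sum_{j\in\mathcal J}\big(\nabla h_j(x_k)-G_j(k)\big)\Big\|^2\le C\Phi^2\sum_k\|x_{k+1}-x_k\|^2 .$$

Two effects are at work. A path cannot bend much at all time scales at once, so the normalized forecast errors are square-summable over the classes. The delayed correction in (2) then suppresses the low frequencies of each error, so that only nearby classes can reinforce one another.

**Theorem 1.** *Under Assumptions 1–3,*
$$T_{\rm rand}\le C\Big(t_n+\frac{\Phi F_0}{\varepsilon^2}\Big),\qquad T_{\rm det}\le C\Big(t_n+\frac{SF_0}{\varepsilon^2}\Big).$$
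*Algorithm 1 attains the first bound when $M_j$ is the largest power of two not exceeding $\min\{2^{j/2},n_j^{1/3}\}$. It attains the second with $M_j=1$ and a deterministic output rule.*

The proofs are in Appendix A.

## 4 LOWER BOUNDS

### 4.1 Randomized Methods

The quantity $\Phi$ may look like an artifact of Lemma 1. It is in fact unavoidable.

**Theorem 2.** *For all $L,\delta$ and all computation times, $T_{\rm rand}\ge c\,(t_n+\Phi F_0/\varepsilon^2)$. This holds even if clients also return function values.*

The hard function contains a chain of hidden *links*, and finding a link requires a hidden *key*. Several neighboring speed classes push the same key coordinate, so their small forces add up. Class $j$ pushes only once a hidden *flag* is raised. That flag becomes visible when the chain has come within a distance proportional to $2^j$ of the key. A slower class can therefore be asked earlier, but it also answers later, and no class delivers the key ahead of schedule. Appendix B gives the construction.

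### 4.2 Deterministic Methods

**Theorem 3.** *For all $L,\delta$ and all computation times, $T_{\rm det}\ge c\,(t_n+SF_0/\varepsilon^2)$.*

Here each client hides a bump between every two neighboring points at which it is queried. The bumps all have the same sign, so they add up. The random cells in (3) defeat this strategy.

**Corollary 1.** *We have $T_{\rm det}=\Theta(t_n+SF_0/\varepsilon^2)$ and $T_{\rm rand}=\Theta(t_n+\Phi F_0/\varepsilon^2)$, with universal constants.*

## 5 EXAMPLES

**Linear Times.** The experiments of Gao et al. (2025) take $t_i$ proportional to $i$. For $\delta\le L$, both $S$ and $\Phi$ are of order $L+\delta n$. Synchronous gradient descent pays $Ln$.

**Zipf Times.** Let $\delta=L$, $n=2^J$ and $t_i=n/(n-i+1)$. Then $c_j=L/2$ for $j<J$, and $c_J=L$. Thus $W=L$ and $S=\Theta(L\log n)$. We have $E_m\ge mL^2/4$ whenever $m4^{m-1}\le J$. Together with Fact 1, this gives $\Phi=\Theta(L\sqrt{\log\log n})$.

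**Separated Speeds.** Let $\delta=L$, and take $2^{p(p-1-a)}$ clients with time $2^{pa}$ for each $a=0,\dots,p-1$. The $p$ occupied classes have equal costs, so $S=pW$, while $\Phi=W$. If the same costs sat in consecutive classes, $\Phi$ would be of order $W\sqrt{\log p}$. The randomized complexity thus depends on the spacing of the classes as well as on their costs.

## 6 CONCLUSION AND OUTLOOKS

Under Hessian dissimilarity, a weighted average of the computation times is exactly the price of deterministic bias correction. Randomized methods pay $\Phi$, which exceeds the cost of the worst single speed class by a factor of at most $\mathcal O(\sqrt{\log\log n})$. This factor is attained.

Our results assume exact gradients, known fixed speeds and unrestricted dimension, and they do not limit the server's memory. Theorem 3 uses the fact that clients return only gradients, as they do in AsyncBC. We do not know whether function values would help deterministic methods.

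## A ANALYSIS OF ForecastBC

For a sequence $v$, write $\|v\|_2^2=\sum_k\|v_k\|^2$ and $(\sigma v)_k=v_{k-1}$. Put $u=(1-\sigma)x$ and $U=\|u\|_2$. Hats denote Fourier transforms on $[-\pi,\pi]$, normalized so that Parseval's identity holds.

### A.1 Proof of Lemma 1

Let $e_j(k)=\nabla h_j(x_k)-\nabla h_j(\tilde x^j_k)$, a finitely supported sequence. By (2),
$$\nabla h_j(x_k)-G_j(k)=e_j(k)-e_j(k-D_j).$$
We must therefore show that $\|\sum_j(1-\sigma^{D_j})e_j\|_2\le C\Phi U$.

**Two bounds on $e_j$.** We have $x-\tilde x^j=(1-\sigma^{D_j})^2x$. Since $|1-e^{\mathrm i\omega}|\ge2|\omega|/\pi$, the transform of $2^{-j}(x-\tilde x^j)$ has norm at most
$$\pi\min\{|\omega|D_j,\ 4/(|\omega|D_j)\}\,\|\hat u(\omega)\|.$$
The squares of these multipliers have a bounded sum over $j$, uniformly in $\omega$. Also $\|(1-\sigma)\tilde x^j\|_2\le3U$. As $h_j$ is $2^{1-j}c_j$-smooth, we obtain
$$\sum_j\frac{\|e_j\|_2^2}{c_j^2}\le CU^2,\qquad\|(1-\sigma)e_j\|_2\le8\cdot2^{-j}c_jU.\tag{4}$$

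**Frequency bands.** For $b\ge0$, let $\Omega_b=\{\pi2^{-b-1}<|\omega|\le\pi2^{-b}\}$. Put
$$\alpha_{jb}=\|\hat e_j\|_{L^2(\Omega_b)}/c_j,\qquad p_b^2=\sum_j\alpha_{jb}^2 .$$
By (4), $\sum_bp_b^2\le CU^2$ and $\alpha_{jb}\le8\cdot2^{b-j}U$. On $\Omega_b$, the transform of $\sum_j(1-\sigma^{D_j})e_j$ has $L^2$ norm at most $2\pi Z_b$, where
$$Z_b=\sum_j\min\{1,2^{j-b}\}\,c_j\alpha_{jb}.$$

Let $\mu_b$ be the least $m\ge1$ for which the window $[b,b+3m)$ has energy above $4\Phi^2$, and put $\mu_b=\infty$ if there is none. Split $Z_b$ into three ranges.

- The terms with $j<b$ sum to at most $Wp_b$.
- The terms with $b\le j<b+3(\mu_b-1)$ sum to at most $2\Phi p_b$, by Cauchy–Schwarz.
- The remaining terms sum to at most $16\cdot8^{1-\mu_b}WU$, by the bound on $\alpha_{jb}$.

Consequently $\sum_bZ_b^2\le C\Phi^2U^2\big(1+\sum_b64^{-\mu_b}\big)$.

**Counting.** A window of length $3m$ meets at most four blocks of length $m$. If $\mu_b=m$, one of them has energy above $\Phi^2$. By Definition 2 there are fewer than $4^{m-1}$ such blocks, and each meets at most $4m$ windows. Hence at most $m4^m$ indices $b$ have $\mu_b=m$. This gives $\sum_b64^{-\mu_b}\le\sum_mm16^{-m}<1$. □

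### A.2 Proof of Theorem 1

Set $x_k=x_K$ for $k>K$. This affects no $m_k$ with $k<K$. All estimation errors below are restricted to $0\le k<K$.

**Fast clients.** The point used in $m_k^*$ is fewer than $2^{j_0+1}$ steps old. By (1),
$$\|m^*-\nabla h_*(x)\|_2\le3L\,2^{j_0+1}U\le12WU.$$

**Slow clients.** Let $v_j(k)$ be the total distance moved by the three points of (2) between steps $k-1$ and $k$. Then $\|v_j\|_2\le7U$, and $\|g_i(k)-g_i(k-1)\|\le2\delta v_j(k)$ for $i\in\mathcal N_j$. The moving sum $V_B(k)=\sum_{l=0}^{B-1}v_j(k-l)$ satisfies $\|V_B\|_2\le7BU$.

Let $a$ and $b$ start the period and the cell of $k$. Then
$$\|G_j(b)-G_j(k)\|\le2L_jV_{2^j/M_j}(k).$$
As a sequence in $k$, this error has norm at most $14c_jU/M_j$.

All points used in a period are determined before its indices $b_i$ are drawn. Given the history up to that draw, $m_k^j$ has mean $G_j(b)$ and variance at most
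$$\frac{M_j}{n^2}\sum_{i\in\mathcal N_j}\|g_i(b)-g_i(a)\|^2\le\frac{M_j}{n_j}\big(2L_jV_{2^j}(k)\big)^2 .$$

Combining these bounds with Lemma 1 and Minkowski's inequality gives
$$\big(\mathbb E\|m-\nabla f(x)\|_2^2\big)^{1/2}\le\Big[C\Phi+14\sum_{j\in\mathcal J}c_j\Big(\frac1{M_j}+\sqrt{\frac{M_j}{n_j}}\Big)\Big](\mathbb EU^2)^{1/2}.$$
For the stated $M_j$, the $j$-th summand is at most $2c_j2^{-j/2}+3c_jn_j^{-1/3}$. By (1), $c_j/n_j=\delta2^j/n\le2^{j-J}W$. Therefore
$$c_jn_j^{-1/3}=c_j^{2/3}(c_j/n_j)^{1/3}\le2^{(j-J)/3}W.$$
Both series are geometric. So the bracket is at most $\Lambda:=C\Phi$, and by Fact 1 we may take $\Lambda\ge L$.

**Descent.** Smoothness gives
$$f(x_{k+1})\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|^2-\frac\eta2(1-L\eta)\|m_k\|^2+\frac\eta2\|m_k-\nabla f(x_k)\|^2 .$$
Take $\eta=1/(2\Lambda)$, sum over $k$, and use $U^2=\eta^2\sum_k\|m_k\|^2$. We obtain
$$\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla f(x_k)\|^2+\tfrac14\|m_k\|^2\Big]\le4\Lambda F_0.\tag{5}$$
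Thus $K=\lceil4\Lambda F_0/\varepsilon^2\rceil$ steps suffice. They take time $12(2^J+K)$, which proves the first bound.

**The deterministic version.** With $M_j=1$ the iterates are deterministic. Each point used in $m_k^j$ lies within $C\sum_{l=0}^{8\cdot2^j}\|u_{k-l}\|$ of $x_k$. Hence $\|m_k-\nabla f(x_k)\|\le B_k$, where
$$B_k=3L\sum_{l=0}^{2^{j_0+1}}\|u_{k-l}\|+C\sum_{j\in\mathcal J}L_j\sum_{l=0}^{8\cdot2^j}\|u_{k-l}\| .$$
The server can compute $B_k$. By (1), $\|B\|_2\le\Lambda U$ with $\Lambda:=CS\ge L$. So (5) holds for this $\Lambda$ and $\eta=1/(2\Lambda)$, and it gives $\sum_{k=0}^{K-1}(\|m_k\|+B_k)^2\le36\Lambda F_0$. Output the iterate that minimizes $\|m_k\|+B_k$. Its squared gradient norm is at most $36\Lambda F_0/K$. □

## B PROOFS OF THE LOWER BOUNDS

**Lemma 2.** *Let $\psi_1$ be $L/2$-smooth, and let $\psi_i$ be $\ell_i/2$-smooth for $i\ge2$. Put $f_1=\psi_1$ and $f_i=\psi_1+n\psi_i$. Then $f=\sum_i\psi_i$ is $L$-smooth, and Assumption 2 holds.*

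*Proof.* Use $\sum_i\ell_i=L$, and $\ell_i\le\delta/n$ for $i\ge2$. □

**Lemma 3.** *We have $T_{\rm rand}\ge t_n$.*

*Proof.* On $\mathbb R$, give every client $Lx^2/2$, and add $\pm2n\varepsilon x$ to $f_n$ with a random sign. The gap is $2\varepsilon^2/L\le F_0$. An output before time $t_n$ is independent of the sign, so $\mathbb Ef'(x_{\rm out})^2\ge4\varepsilon^2$. □

### B.1 The Hard Function

Let $A$ be a large universal constant, fixed in Lemma 5. Until then, the constants $C$ do not depend on $A$.

**Scales.** Choose $m$ with $E_m=\Phi^2$, and put $P=4^{m-1}$ and $q=P^{-1/2}$. Let $I_1,\dots,I_P$ be distinct blocks of length $m$ with energies $\mathcal E_g\ge\Phi^2$. Let $\rho\in[2AL/\Phi,4AL/\Phi)$ be an integer power of two. For $j\in I_g$, put
$$\beta_j=\frac{qc_j}{\sqrt{\mathcal E_g}},\qquad a_j=\frac{\beta_j^2}q,\qquad r_j=\rho2^j,\qquad d_j=\beta_jr_j .$$
Then $\beta_j\le q$, $\sum_j\beta_j^2=1$, $\sum_{j\in I_g}a_j=q$, and
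$$a_j\le\frac{L_j}{2AL}\,d_j.\tag{6}$$

Remove from the blocks every $j$ with $d_j<Aq$. By (6), the removed $a_j$ sum to at most $q/2$. From now on, $j$ ranges over the remaining classes. Put $R_g=\min_{j\in I_g}r_j$. Since $d_j\le qr_j=2^{1-m}r_j$, we have
$$\frac q2\le\sum_{j\in I_g}a_j\le q,\qquad Aq\le d_j\le R_g\quad(j\in I_g),\qquad R_g\ge A.\tag{7}$$

**Coordinates.** Let $N\ge\max_jr_j$ be a power of two. The variables are a clock $s$ and a vector $v\in\mathbb R^M$, whose entries are:

- links $z_k$, for $1\le k\le N$;
- flags $w_{j,i}$, for $1\le i\le N/r_j$;
- keys $y_{g,i}$, for $1\le i\le N/R_g$.

Set $z_k=2$ for $k\le0$ and $z_k=0$ for $k>N$. The flags and keys belonging to link $k$ are $w_j(k)=w_{j,\lceil k/r_j\rceil}$ and $y_g(k)=y_{g,\lceil k/R_g\rceil}$.

The *trigger* of $w_{j,i}$ is the link with index $\kappa(j,i)=(i-\frac32)r_j$. This is an odd multiple of $r_j/2$, so different flags have different triggers.

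**Scalar functions.** Fix a smooth nondecreasing $\Gamma$ that equals 0 on $(-\infty,\frac14]$ and 1 on $[\frac12,\infty)$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $(-3,3)$. Let $\Psi(t)=\int_{-\infty}^t\theta$ and $\varphi(t)=\int_0^t\theta$. Define $V$, $Q$ and $U_j$, all vanishing at 0, by
$$V'(t)=-\min\{1,(-t-1)_+\},\qquad Q'(t)=\operatorname{sign}(t)\min\{A,(|t|-q)_+\},\qquad U_j'(t)=\beta_j\Gamma(t)\theta(t/d_j).$$
We will repeatedly use
$$V'(t)-\Psi'(t)\le-1\qquad\text{for all }t\le2.\tag{8}$$

**The function.** Define the slope of the clock and the lock on link $k$ by
$$D(s,z)=\sum_{k\in\mathbb Z}\big(1-2\Gamma(z_k-1)\big)(1-|s-k|)_+,\qquad \Lambda_k(y)=\Gamma\Big(\frac1P\sum_{g=1}^P\Gamma\big(y_g(k)/q\big)\Big).$$
Let $H=H_*+\sum_jH_j$, where
$$\begin{aligned}
H_*={}&A\int_0^sD(t,z)\,dt+\sum_{k=1}^N\Big[V(z_k)-\big(\theta(s-k)\Lambda_k(y)+\Gamma(z_{k+1})\big)\Psi(z_k)\Big]\\
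&+\sum_{j,i}\Big[V(w_{j,i})-U_j(w_{j,i})-\Gamma(z_{\kappa(j,i)})\Psi(w_{j,i})\Big]+\sum_{g,i}Q(y_{g,i}),
\end{aligned}$$
and, for $j\in I_g$,
$$H_j=-a_jd_j\sum_{i=1}^{N/R_g}\theta\Big(\frac s{R_g}-i\Big)\,\Gamma\Big(\frac{w_j(iR_g)}{d_j}\Big)\,\varphi\Big(\frac{y_{g,i}}{d_j}\Big).$$
Every client will hold $H_*$, and class $j$ will hold $H_j$. Call a key $y_{g,i}$ *active* if $|s/R_g-i|<3$. Each block has at most six active keys, and only active keys contribute to the $H_j$.

**Lemma 4.** *All these functions have bounded gradients. The function $H_*$ is $CA$-smooth, each $H_j$ is $(CL_j/L)$-smooth, and $H(0)-\inf H\le CAN$.*

*Proof.* The gradients are bounded because $V'$ and $Q'$ are capped, and all other factors and their derivatives are bounded.

The integral in $H_*$ has a bounded second derivative in $s$, at most two nonzero mixed derivatives, and a bounded diagonal Hessian in $z$, almost everywhere. The average inside $\Lambda_k$ has $P$ first derivatives of size at most $Cq$, and a diagonal Hessian with entries at most $C/(Pq^2)=C$. So $\Lambda_k$ has gradient and Hessian of norm at most $C$. At most six factors $\theta(s-k)$ are nonzero at any point. The other terms of $H_*$ have bounded second derivatives and involve at most two coordinates each, and each coordinate occurs in boundedly many of them. Hence $H_*$ is $CA$-smooth.

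Since $R_g\ge d_j$, each of the at most six nonzero terms of $H_j$ has Hessian norm at most $Ca_j/d_j$. Now apply (6).

For the gap, note that $H(0)\le0$. We have $|D|\le1$, with $D=-1$ for $s\le0$ and $D=1$ for $s\ge N+1$. So the integral is at least $-(N+1)$. There are at most $CN$ terms containing $\Psi$, and each is bounded. The $U_j$ terms total at most $\sum_j(N/r_j)\,3\beta_jd_j\le3N$. Finally, $|\varphi(t)|\le|t|$ gives $|\sum_jH_j|\le q\sum_{\rm active}|y_{g,i}|$. Since $Q(t)-q|t|\ge-2q^2$, the $H_j$ and $Q$ terms together are at least $-12$. □

**Lemma 5.** *If $A$ is a large enough universal constant, then $\|\nabla H\|\le\frac1{10}$ implies $z_N\ge\frac12$.*

*Proof.* Suppose that $\|\nabla H\|\le\frac1{10}$ and $z_N<\frac12$. Let $p<N$ be the largest index with $z_p\ge\frac12$, and put $k=p+1\ge1$.

*The active keys are bounded.* The lock terms have $y$-gradient of norm at most $C$. The $y$-gradient of $\sum_jH_j$ has at most $6P$ nonzero entries, each of size at most $q$. Thus the vector $(Q'(y_{g,i}))$ has norm at most $C$. For $A>C$ the cap in $Q'$ is not reached, so the vector of active keys has norm at most $C$. By (6), (7) and Cauchy–Schwarz,
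$$\Big|\partial_s\sum_jH_j\Big|\le\frac{Cq}A\sum_{\rm active}|y_{g,i}|\le\frac CA,\qquad\Big\|\nabla_w\sum_jH_j\Big\|\le C\sum_j\frac{a_j}{d_j}\le\frac CA.\tag{9}$$

*The clock is at the frontier.* Every term of $H$ is nonincreasing in each link. By (8), if the coefficient of $-\Psi(z_l)$ is at least 1, then $z_l>2$. Downward induction therefore gives $z_l\ge2$ for all $l<p$. It follows that $D=-1$ for $s\le p-1$ and $D=1$ for $s\ge p+1$.

On the other hand, $|\partial_sH|\le\frac1{10}$ and (9) give $A|D(s,z)|\le C<A$. Hence $k-2<s<k$. In particular $\theta(s-k)=1$, and $\theta(s/R_g-\lceil k/R_g\rceil)=1$ for every $g$.

*Most flags are raised.* The trigger of $w_j(k)$ has index at most $p$, so its factor $\Gamma$ equals 1. Call $j$ *closed* if $w_j(k)<d_j$. For a closed class, the derivative of $H_*$ in $w_j(k)$ is at most $-\beta_j$. This follows from (8) if $w_j(k)\le2$, and from the definition of $U_j$ otherwise. By (9), for large $A$,
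$$\sum_{j\text{ closed}}\beta_j^2\le\Big(\frac1{10}+\frac CA\Big)^2\le\frac1{25}.$$
So the closed classes carry more than $q^2/4$ of this sum in at most $4P/25$ blocks. Call the other blocks *good*. In a good block, the classes that are not closed have $\sum a_j\ge q/4$, by (7).

*Most keys are in place.* Suppose that $g$ is good and $y_g(k)<q$. Then every term of $H$ has a nonpositive derivative in $y_g(k)$. If $y_g(k)\ge-2q$, the classes that are not closed contribute at most $-q/4$. If $y_g(k)<-2q$, then $Q'$ contributes at most $-q$. Since $\|\nabla H\|\le\frac1{10}$, there are at most $4P/25$ such blocks.

More than half of the blocks therefore have $y_g(k)\ge q$, and so $\Lambda_k(y)=1$. The coefficient of $-\Psi(z_k)$ is then at least 1. This forces $z_k>2$, contradicting the choice of $p$. □

Next we assign a *release time* to each coordinate:
$$\tau(z_k)=\frac k{2\rho},\qquad\tau(w_{j,i})=\frac{\kappa(j,i)}{2\rho},\qquad\tau(y_{g,i})=\frac{iR_g}{2\rho}.$$
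Let $v^{[t]}$ denote $v$ with all coordinates released after time $t$ set to zero.

**Lemma 6.** *Let $t\ge0$, and suppose that every coordinate of $v$ released after $t$ has absolute value below $q/4$. Then $H_*(s,v)=H_*(s,v^{[t']})$ for $t'\ge t$, and $H_j(s,v)=H_j(s,v^{[t']})$ for $t'\ge t+2^j$.*

*Proof.* A coordinate below $q/4$ in absolute value can enter only through a factor $\Psi$ or $\varphi$. We check when the coefficient of that factor can be nonzero.

- For $\Psi(z_k)$, either $z_{k+1}$ or some $y_g(k)$ must be released by time $t$. Then so is $z_k$.
- For $\Psi(w_{j,i})$, the trigger must be released by time $t$, or have a nonpositive index. Then $w_{j,i}$ is released by time $t$.
- For $\varphi(y_{g,i}/d_j)$ in $H_j$, the flag $w_{j,i'}$ with $i'=\lceil iR_g/r_j\rceil$ must be released by time $t$. Then $\tau(y_{g,i})\le i'r_j/(2\rho)=\tau(w_{j,i'})+\frac34 2^j\le t+2^j$. □

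### B.2 Proof of Theorem 2

By Lemma 3, we may assume that $\Phi F_0/\varepsilon^2$ exceeds a large constant multiple of $t_n$. The constant $A$ is now fixed.

**Hiding the coordinates.** Let $O\in\mathbb R^{M\times d}$ be uniformly random with orthonormal rows. Put $\Pi(X)=\theta(\|X\|/R)X$. This map is the identity for $\|X\|\le2R$, and its values have norm at most $3R$. Its Jacobian is bounded by $C$ and is $(C/R)$-Lipschitz. Define
$$\bar H_*(s,X)=H_*(s,O\Pi(X))+\tfrac\mu2\|X\|^2,\qquad\bar H_j(s,X)=H_j(s,O\Pi(X)),$$
and let $\bar H$ be their sum.

Put $B=3\max\{1,\max_jd_j\}$ and $\mu=1/(20B\sqrt M)$. Then choose $R$ large, independently of $d$. Since the gradients in Lemma 4 are bounded, there is a universal $C_1$ such that $\bar H_*$ is $C_1$-smooth, $\bar H_j$ is $(C_1L_j/L)$-smooth, and $\bar H$ has gap at most $C_1N$.

For large $R$, the quadratic term gives $\|\nabla\bar H\|>1$ whenever $\|X\|\ge2R$. For $\|X\|<2R$ and $v=OX$, we have
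$$\|\nabla\bar H(s,X)\|\ge\|\nabla H(s,v)+(0,\mu v)\|.$$
If $|v_e|>B$, only $V$ or $Q$ contributes to $\partial_eH$, so $v_e\,\partial_eH\ge0$. Adding $\mu v_e$ cannot reduce the size of that entry. The other entries change by at most $\mu B\sqrt M=\frac1{20}$ in norm. By Lemma 5,
$$\|\nabla\bar H(s,X)\|>\tfrac1{20}\quad\text{whenever the }z_N\text{ entry of }O\Pi(X)\text{ is below }\tfrac12.\tag{10}$$

**Distributing the function.** Put $\lambda=160C_1\varepsilon/L$. Replace each of the functions $\bar H_*$ and $\bar H_j$ by its rescaling $x\mapsto40\varepsilon\lambda\,\bar H_\bullet(x/\lambda)$. The results are $L/4$-smooth and $L_j/4$-smooth, respectively.

Apply Lemma 2 as follows. Let $\psi_1$ be the rescaled $\bar H_*$, plus the rescaled $\bar H_0$ if class 0 is used. For each used class $j\ge1$ and each $i\in\mathcal N_j$, let $\psi_i$ be $\ell_i/L_j$ times the rescaled $\bar H_j$. All other $\psi_i$ are zero. Any answer involving $H_j$ then takes time at least $2^j$.

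Let $N$ be the largest power of two not exceeding $LF_0/(6400C_1^2\varepsilon^2)$. The gap is then at most $F_0$. Our initial assumption ensures that $N\ge\rho2^J\ge\max_jr_j$. Moreover,
$$\tau(z_N)=\frac N{2\rho}\ge\frac{c\,\Phi F_0}{\varepsilon^2}.$$

**No coordinate is found early.** Fix a method with deadline $T<\tau(z_N)$. Consider a *censored* run, in which an answer delivered at time $t$ is computed after zeroing the rows of $O$ released later than $t$. The run contains at most $n(T+1)+1$ points, including the output.

Fix a coordinate $e$. Every point $\lambda(s,X)$ produced before time $\tau(e)$ is a function of the other rows and the method's random seed. Given these, the row $O_e$ is uniform on the unit sphere of a subspace of dimension $d-M+1$. Hence
$$\Pr\big(|\langle O_e,\Pi(X)\rangle|\ge q/4\big)\le\frac{144R^2}{q^2(d-M+1)}.$$
For large $d$, a union bound shows that, with probability at least $\frac12$, every point has all its unreleased coordinates below $q/4$ in absolute value.

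On this event, Lemma 6 shows that the censored and true client functions agree near every query. Their values and gradients agree there, so the two runs coincide. By (10), the output then satisfies $\|\nabla f(x_{\rm out})\|>2\varepsilon$. Averaging over $O$ gives a fixed instance with $\mathbb E\|\nabla f(x_{\rm out})\|^2\ge2\varepsilon^2$. □

### B.3 Proof of Theorem 3

Let $S'=\sum_{i\ge2}\ell_it_i$. By Fact 1, $S\le S'+L\le S'+2\Phi$. In view of Lemma 3 and Theorem 2, it suffices to rule out deadlines $T$ with
$$t_n\le T\le\frac{S'F_0}{96\varepsilon^2}.$$

Work on $\mathbb R$, and run the method with every query answered by $-2\varepsilon$. Put $\Delta=F_0/(2\varepsilon)$. For $i\ge2$, let $\mathcal Z_i$ consist of the origin, the output, the completed queries of client $i$, and all their translates by multiples of $\Delta$. This set has at most $T/t_i+2\le3T/t_i$ points per period. A gap of length $l$ contributes $l^2/4$ to the integral of the distance to $\mathcal Z_i$. By Cauchy–Schwarz,
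$$\sum_{i\ge2}\frac{\ell_i}2\int_0^\Delta\operatorname{dist}(x,\mathcal Z_i)\,dx\ge\frac{S'\Delta^2}{24T}\ge2\varepsilon\Delta .$$

Let $\psi_1(x)=-2\varepsilon x$ and $\psi_i'(x)=\gamma\frac{\ell_i}2\operatorname{dist}(x,\mathcal Z_i)$. By the last display, we can choose $\gamma\in(0,1]$ so that $f'=\sum_i\psi_i'$ has integral zero over a period. Then $f$ is $\Delta$-periodic and $f'\ge-2\varepsilon$, so its gap is at most $2\varepsilon\Delta=F_0$.

Lemma 2 gives an admissible instance. It reproduces every answer of the run, so the method returns the same output. At that point $|f'(x_{\rm out})|=2\varepsilon$. □
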